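\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ot}{\tilde O}
\newcommand{\one}{\mathbf{1}}

\title{Solving Robust MDPs Faster than Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discounted robust Markov Decision Processes (MDPs) with $s$-rectangular Kullback--Leibler (KL) or ellipsoidal uncertainty sets, $S$ states, $A$ actions and effective horizon $H$. Grand-Cl\'ement and Kroer solved them to accuracy $\epsilon$ in about $A^2S^3/\epsilon$ operations for fixed $H$. For KL sets, later work reached $\Ot(AS^2H)$, the cost of Value Iteration on a nominal MDP. We give a randomized algorithm that goes below this cost. It uses $\Ot(AS^2+AS^{1.5}H)$ operations for ellipsoidal sets of any radius, and for KL sets of any radius around a positive nominal kernel. For KL sets of radius $\alpha$ around an arbitrary kernel, it uses an additional $\Ot(\sqrt{\alpha A}\,S^2H)$ operations. The bounds are polylogarithmic in $1/\epsilon$, and they improve when the nominal kernel is sparse. A variant saves a factor $2^{\Omega(\sqrt{\log S})}$ on the term $AS^2H$ for every kernel and every KL radius.
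\end{abstract}

\section{Introduction}

This paper concerns the time needed to solve a robust MDP with $S$ states and $A$ actions. In state $s$, a decision maker draws an action $a$ from a distribution $x_s$, pays $c_{sa}\in[0,1]$, and moves to a state drawn from $y_{sa}$. Costs are discounted by $\lambda\in(0,1)$, and $H=\lceil 1/(1-\lambda)\rceil$ is the effective horizon. An adversary chooses the kernel $y$ near a known nominal kernel $y^0$ \cite{Iyengar,Nilim}. In the $s$-rectangular model \cite{WKR} studied here, the adversary has a budget $\alpha$ in each state and divides it among the actions. Deviations from $y^0$ are measured by the KL divergence or by the squared Euclidean distance.

Grand-Cl\'ement and Kroer \cite{GCK} gave a first-order method for these two classes of sets. For fixed $H$, its complexity approaches $\Ot(A^2S^3/\epsilon)$. Ho, Petrik and Wiesemann \cite{HPW22,HPW26} then showed that a KL Bellman update takes nearly linear time, so that Value Iteration (VI) costs $\Ot(AS^2H)$. This cannot be improved by more than logarithmic factors as long as each of about $H$ updates reads the nominal kernel.

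For nominal MDPs, sampling avoids most of these readings \cite{SWWY,JKSW24,JKSW25}. KL uncertainty presents an obstacle to sampling. The adversary can put substantial mass on a state of very small nominal probability, and that state can change at every iteration. Samples from the nominal kernel, or from an earlier worst-case kernel, will miss it. We make three contributions, which Table~\ref{tab} compares with earlier bounds.

\medskip\noindent\textbf{Bellman tests in sublinear time.}
We replace the Bellman update by a threshold test, which is answered from a sketch of each row of $y^0$. Two observations deal with the obstacle above. First, the actions of a state share one budget, so only a few of them can receive enough of it to defeat their sketches. The test identifies these actions and reads only their rows. Second, if the largest entry of the value vector is held fixed while the others decrease, then a row with full support can defeat its sketch only polylogarithmically often.

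\medskip\noindent\textbf{Complexity below that of Value Iteration.}
Let $N$ be the number of nonzero entries of $y^0$. For ellipsoidal sets, and for KL sets with $y^0>0$, our algorithm uses $\Ot(N+H\sqrt{NSA})$ operations whatever the radius. This equals the bound of \cite{JKSW25} for MDPs with no uncertainty. For general KL sets we improve on $\Ot(AS^2H)$ by the factor $\min\{H,\sqrt S,\sqrt{A/\alpha}\}$. For example, if $A=S$, $\alpha=O(1)$ and $H\le\sqrt S$, then the whole problem is solved in $\Ot(AS^2)$ operations, the cost of a single update. To our knowledge, these are the first polynomial improvements on the time of VI for these sets at high accuracy and with $H\le S$.

\medskip\noindent\textbf{Arbitrary KL sets.}
When $y^0$ has zeros and $\alpha$ is of order $A$ or larger, we do not obtain a polynomial gain. We show that a factor $2^{\Omega(\sqrt{\log S})}$ can still be saved, by a reduction to online Boolean matrix-vector multiplication.

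\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Method & Uncertainty set & Operations\\
\midrule
First-order method \cite{GCK} & KL or ellipsoidal & about $A^2S^3/\epsilon$, for fixed $H$\\
VI with \cite{HPW22,HPW26} & KL & $\Ot(AS^2H)$\\
VI with \cite{HPW26} & weighted ellipsoidal & $\Ot(AS^3H)$\\
\midrule
Theorem~\ref{thm:main} & ellipsoidal, or KL with $y^0>0$ & $\Ot(AS^2+AS^{1.5}H)$\\
Theorem~\ref{thm:main} & KL & $\Ot(AS^2+AS^{1.5}H+\sqrt{\alpha A}\,S^2H)$\\
Theorem~\ref{thm:omv} & KL & $\Ot(AS^{2+o(1)}+AS^2H/2^{\Omega(\sqrt{\log S})})$\\
\bottomrule
\end{tabular}
\caption{Worst-case bounds in terms of $S$, $A$ and $H$.}\label{tab}
\end{table}

\medskip\noindent\textbf{Related work.} We draw on three lines of work and contrast our results with a fourth.

\smallskip\noindent\textbf{Faster Bellman updates.}
Our test starts from the reduction in \cite{HPW22,HPW26}, which compares a Bellman update with a threshold by adding up one projection distance per action. Kumar et al.\ \cite{Kumar} obtain fast updates for norm balls through regularization. These methods read the nominal kernel at every update.

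\smallskip\noindent\textbf{Variance-reduced Value Iteration.}
Sidford et al.\ \cite{SWWY} introduced this technique for nominal MDPs. Jin et al.\ \cite{JKSW24} combined monotone truncated steps with a recursive estimator in the style of \cite{SARAH}, and later obtained the nominal bound quoted above \cite[Theorem 4.14]{JKSW25}. Our short monotone steps and our recursive estimator are taken from their work. We apply the estimator to a whole family of nonlinear dual functions at once. Sample complexity bounds such as \cite{LWS} concern an unknown kernel and are polynomial in $1/\epsilon$.

\smallskip\noindent\textbf{Data structures.}
We use partition trees \cite{Matousek}, the logarithmic method for insertions \cite{BS}, and local expansions of exponential sums in the spirit of \cite{Rokhlin}. Theorem~\ref{thm:omv} combines Cohen's estimator \cite{Cohen}, the blocking technique for minimum witnesses \cite{KL05}, and the algorithm of Larsen and Williams \cite{LW}.

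\smallskip\noindent\textbf{Other regimes.}
Wolter and Sutter \cite{WS} give first-order methods with sublinear rates for regularized $(s,a)$-rectangular KL models. Polynomial and strongly polynomial solvability of robust MDPs is studied in \cite{Asadi,ZY,Complete}, and Ibsen-Jensen \cite{IJ} approximates concurrent stochastic games in polynomial time. Polynomial-time methods are preferable when $H$ is extremely large. Our aim is a running time close to the input size when $H$ is a small power of $S$.

\section{Preliminaries on Robust MDPs}

\textbf{Notation.} We write $\Delta(n)$ for the simplex in $\mathbb{R}^n$. A \emph{row} is a pair $(s,a)$. The support of $y^0_{sa}$ has size $N_{sa}$, and $N=\sum_{s,a}N_{sa}$, so that $SA\le N\le AS^2$. A row is \emph{full} if $N_{sa}=S$. Let $p_{\min}$ be the smallest nonzero entry of $y^0$, and let $L=1+\log(1/p_{\min})$.

Arithmetic operations, comparisons, $\exp$, $\log$ and uniform random draws have unit cost. The accuracy is $\epsilon\in(0,1)$ and the failure probability is $\delta\in(0,1)$. The notation $\Ot$ hides factors polynomial in $\log(SAH/(\epsilon\delta))$, in $|\log\alpha|$ and, for KL sets only, in $L$.

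\medskip\noindent\textbf{Ellipsoidal and KL uncertainty sets.} For $\alpha>0$, the adversary chooses each $y_s$ in
\[
\PP_s=\Big\{(y_{sa})_a\in\Delta(S)^A:\ \sum_a D(y_{sa},y^0_{sa})\le\alpha\Big\}.
\]
Here $D(y,p)=\frac12\|y-p\|_2^2$ for ellipsoidal sets, and $D(y,p)=\sum_jy_j\log(y_j/p_j)$ for KL sets. These are the sets of \cite{GCK}.

\medskip\noindent\textbf{The Bellman operator.} Let $F^{x,y}(v)_s=\sum_ax_{sa}(c_{sa}+\lambda y_{sa}^\top v)$. By the minimax theorem,
\begin{equation}\label{eq:F}
F(v)_s:=\min_{x_s\in\Delta(A)}\max_{y_s\in\PP_s}F^{x,y}(v)_s=\max_{y_s\in\PP_s}\min_a\,(c_{sa}+\lambda y_{sa}^\top v).
\end{equation}
The operator $F$ is monotone, satisfies $F(v+g\one)=F(v)+\lambda g\one$ for scalars $g$, and maps $[0,H]^S$ to itself. Its fixed point $v^*\in[0,H]^S$ is the optimal robust value \cite{WKR}. We measure error by the duality gap used in \cite[Theorem 3.5]{GCK}. A feasible pair $(x,y)$ is an \emph{$\epsilon$-solution} if
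\begin{equation}\label{eq:gap}
\max_{y'_s\in\PP_s}F^{x,y'}(v^*)_s-\min_{x'_s\in\Delta(A)}F^{x',y}(v^*)_s\le\epsilon\qquad\text{for all }s.
\end{equation}
The number $v^*_s$ lies between the two terms of \eqref{eq:gap}. By contraction, the worst-case cost of $x$ is then at most $v^*+H\epsilon\one$, and every policy costs at least $v^*-H\epsilon\one$ against $y$. Replacing $\epsilon$ by $\epsilon/H$ does not change our bounds.

\section{Sketched Value Iteration for Robust MDPs}

Our algorithm, SK-VI, lowers a value vector in small steps. To decide whether $v_s$ may be lowered, it compares $F(v)_s$ with a threshold. This comparison needs only a few values of one scalar function per row. Since $v$ moves slowly, these functions can be tracked by sampling, with a full reading of the row every $\tau$ iterations.

\subsection{Dual setup}

Fix $v\in[0,H]^S$. For $t>0$, define the penalized cost of a row by
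\begin{equation}\label{eq:q}
q_{sa}(t)=c_{sa}+\max_{y\in\Delta(S)}\big\{\lambda y^\top v-D(y,y^0_{sa})/t\big\}.
\end{equation}
By duality, the budget needed to raise the cost of action $a$ to $\theta$ is $\sup_{t>0}t(\theta-q_{sa}(t))$. Moreover, $F(v)_s\ge\theta$ exactly when these budgets sum to at most $\alpha$ (Lemma~\ref{lem:dual}). A \emph{direct evaluation} computes $q_{sa}(t)$ exactly in $\Ot(N_{sa})$ operations (Lemma~\ref{lem:direct}).

A \emph{sketch} of a row is a data structure that can be \emph{reset} at the current $v$, \emph{updated} after $v$ changes, and \emph{queried} at $t$. Given a tolerance $\zeta\in(0,1)$, it is \emph{accurate} if every answer $\hat q(t)$ is within $\zeta$ of $q_{sa}(t)$. Each row has a \emph{limit} $\kappa_{sa}\in(0,\alpha/\zeta]$, and its sketch is queried only at $t\le\kappa_{sa}$.

We maximize over $t$ by ternary search. One round evaluates the objective at the two points that cut the current interval into thirds. It then discards the outer third next to the point with the smaller value, breaking ties arbitrarily. Put
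\[
R=\lceil\log_2(AH^2/\zeta^2)\rceil,\qquad K=\lceil\log_{3/2}(H/\zeta)\rceil .
\]
The procedure $\textsc{Search}(a,\theta,\kappa)$ runs $K$ rounds for the objective $t(\theta-\hat q(t))$ on each interval $[2^{-i}\kappa,2^{1-i}\kappa]$, $1\le i\le R$. It returns the largest value observed, or $0$ if that value is negative.

\begin{algorithm}[ht]
\caption{$\textsc{Test}(s,\theta)$, a comparison of $F(v)_s$ with $\theta\le H$.}\label{alg:test}
\begin{algorithmic}[1]
\State If $\theta\le\zeta$, return \textsc{no}.
\State For each $a$, set $J_a=\textsc{Search}(a,\theta-\zeta,\kappa_{sa})$, using the sketch of $(s,a)$.
\State If $\sum_aJ_a>\alpha$, return \textsc{yes}.
\State Call $a$ \emph{heavy} if $J_a>\kappa_{sa}\zeta$.
\State For each heavy $a$, set $J_a=\textsc{Search}(a,\theta-\zeta,\alpha/\zeta)$, using direct evaluations.
\State Return \textsc{yes} if $\sum_aJ_a>\alpha$, and \textsc{no} otherwise.
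\end{algorithmic}
\end{algorithm}

The next proposition is proved in Appendix~\ref{app:test}. Its last part is where the shared budget is used.

\begin{proposition}\label{prop:test}
Suppose that the sketches are accurate.
\begin{enumerate}
\item If $\textsc{Test}(s,\theta)$ returns \textsc{yes}, it yields $x_s\in\Delta(A)$ with $\max_{y_s\in\PP_s}F^{x,y}(v)_s<\theta$. In particular $F(v)_s<\theta$.
\item If it returns \textsc{no}, then $F(v)_s\ge\theta-9\zeta$.
\item The heavy actions satisfy $\sum_{a\text{ heavy}}\kappa_{sa}\zeta<\alpha$.
\end{enumerate}
\end{proposition}

\subsection{Sketched Value Iteration (SK-VI)}

Algorithm~\ref{alg:main} finds $\max_sv^*_s$ by bisection. For a guess $M$, it starts at $M\one$ and descends with a step size $\eta$ that is halved after each phase. It abandons the guess as soon as no entry equals $M$.

\begin{algorithm}[ht]
\caption{SK-VI with accuracy $\epsilon$ and integer reset period $\tau\ge1$.}\label{alg:main}
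\begin{algorithmic}[1]
\Procedure{Descent}{$M$}
\State $v=M\one$
\For{phase $k=0,\dots,\lceil\log_2(10H/\epsilon)\rceil-1$}
\State $\eta=2^{-k}/6$ and $\zeta=\eta/10$
\For{iteration $\ell=0,\dots,3H-1$}
\State Reset all sketches if $\tau$ divides $\ell$. Otherwise update them.
\State Run $\textsc{Test}(s,v_s-\eta)$ for every state $s$.
\State Subtract $\eta$ from $v_s$ for each $s$ whose answer was \textsc{yes}.
\State If $\max_sv_s<M$, return \textsc{too high}.
\EndFor
\EndFor
\State Return $v$.
\EndProcedure
\State $M^-=0$, $M^+=H$ and $\bar v=0$
\While{$M^+-M^->\epsilon/10$}
\State Run \textsc{Descent}$(M)$ with $M=(M^-+M^+)/2$.
\State If it returns a vector $v$, set $M^-=M$ and $\bar v=v$. Otherwise set $M^+=M$.
\EndWhile
\State \textbf{Output} $\bar v$ and the pair $(x,y)$ recovered from it in Appendix~\ref{app:descent}.
\end{algorithmic}
\end{algorithm}

Whatever the sketches answer, the vectors that they see during a phase have three properties:
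\begin{equation}\label{eq:path}
v\in[0,H]^S,\qquad\max_sv_s=M,\qquad\text{each iteration lowers each entry by $0$ or $\eta$.}
\end{equation}
The following guarantee holds for any choice of limits. Its proof is in Appendix~\ref{app:descent}.

\begin{theorem}\label{thm:descent}
SK-VI performs $O(H\log^2(2H/\epsilon))$ iterations. If all sketches are accurate, then $\|\bar v-v^*\|_\infty\le\epsilon/10$, and an $\epsilon$-solution is recovered from $\bar v$ in $\Ot(N)$ further operations.
\end{theorem}

For ellipsoidal sets the output kernel can be dense even if $y^0$ is sparse. Each of its rows is then returned as two numbers $(t,\nu)$, with $y_{saj}=(y^0_{saj}+t(\lambda\bar v_j-\nu))_+$.

\subsection{Tractable sketches for Algorithm~\ref{alg:main}}

In the next two propositions $\tau\le N$, and the sorting of $v$ is done once per iteration for all rows.

\medskip\noindent\textbf{Sketches for ellipsoidal uncertainty.}
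We split the dual of \eqref{eq:q} into two terms. The first does not depend on the row and is computed exactly. The second has sensitivity at most $y^0_{saj}$ to the entry $v_j$, so it can be tracked with nominal samples. Appendix~\ref{app:ell} gives the details.

\begin{proposition}\label{prop:ell}
For ellipsoidal sets, each row has a sketch with reset cost $\Ot(N_{sa})$, amortized update cost $\Ot(\tau)$ and query cost $\Ot(\sqrt{N_{sa}}+\tau)$. With probability at least $1-\delta$, all these sketches are accurate throughout SK-VI.
\end{proposition}

\noindent\textbf{Sketches for KL uncertainty.}
Here $q_{sa}(t)$ is given by a partition function. Since $v$ decreases, samples from the distributions computed at the last reset remain usable until this function has fallen by a constant factor. The sketch detects such a fall and then forces a reset of its own row. The construction is in Appendix~\ref{app:kl}.

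\begin{proposition}\label{prop:kl}
For KL sets, each row has a sketch with reset cost $\Ot(N_{sa})$ and update cost $\Ot(\tau)$. A query costs $\Ot(1)$, or $\Ot(N_{sa})$ if it forces a reset. With probability at least $1-\delta$, the following hold throughout SK-VI.
\begin{enumerate}
\item All sketches are accurate.
\item No query with $t\le1/(2\tau\eta)$ forces a reset.
\item Each full row has $\Ot(1)$ forced resets per phase.
\end{enumerate}
\end{proposition}

\subsection{Complexity of Algorithm~\ref{alg:main}}

For KL sets, let $d$ be the largest support size of a row that is not full, with $d=0$ if all rows are full. For ellipsoidal sets, let $d=0$. Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Consider an ellipsoidal or KL uncertainty set with any nominal kernel and any radius $\alpha>0$. For a suitable choice of $\tau$ and of the limits, with probability at least $1-\delta$, SK-VI returns an $\epsilon$-solution within
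\[
\Ot\Big(N+H\sqrt{NS(A+\alpha d)}\Big)
\]
operations.
\end{theorem}

\noindent\textbf{Complexity for ellipsoidal uncertainty sets.}
The bound is $\Ot(N+H\sqrt{NSA})$, which is nearly linear in the input size when $H\le\sqrt{N/(SA)}$. If the nominal rows have bounded support, it is $\Ot(SAH)$, although the adversary can move mass to every state.

\medskip\noindent\textbf{Complexity for KL uncertainty sets.}
The bound $\Ot(N+H\sqrt{NSA})$ also holds if $y^0>0$, or more generally if $\alpha d\le A$. In all cases, $N\le AS^2$ and $d\le S$ give
\[
\Ot\big(AS^2+AS^{1.5}H+\sqrt{\alpha A}\,S^2H\big).
\]
Thus any budget per action $\alpha/A$ that is polynomially small gives a polynomial gain. The Garnet instances of \cite{GCK}, for example, have $\alpha\le\sqrt A$.

At the other extreme, suppose that the rows are uniform on their supports and $\alpha\ge A\log S$. The adversary can then select any successor in the support, and the problem is a deterministic discounted game. The next theorem, proved in Appendix~\ref{app:omv}, covers this case too.

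\begin{theorem}\label{thm:omv}
For every KL uncertainty set, an $\epsilon$-solution can be computed with probability at least $1-\delta$ within $\Ot\big(AS^{2+o(1)}+AS^2H/2^{\Omega(\sqrt{\log S})}\big)$ operations.
\end{theorem}

Both theorems are asymptotic. We have not optimized their logarithmic factors and we report no experiments. In particular, our KL bounds are polynomial in $L$, whereas those of \cite{HPW22} are logarithmic in $L$ and deterministic.

\appendix

\section{Proof of Proposition~\ref{prop:test}}\label{app:test}

Throughout the appendices, $w=\lambda v$. When a state is fixed we drop the index $s$. When a row is fixed, $p=y^0_{sa}$ and $U$ is the support of $p$.

\subsection{Auxiliary lemmas}

Let $v\in[0,H]^S$, so that $c_a+y^\top w\in[0,H]$ for every $y\in\Delta(S)$. For $t\ge0$ define
\begin{align*}
h_a(t,\theta)&=\min_{y\in\Delta(S)}\{D(y,p)+t(\theta-c_a-y^\top w)\},\\
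I_a(\theta)&=\min\{D(y,p):\ y\in\Delta(S),\ c_a+y^\top w\ge\theta\},
\end{align*}
with $\min\emptyset=+\infty$. Then $h_a(0,\theta)=0$, and $h_a(t,\theta)=t(\theta-q_a(t))$ for $t>0$. The next lemma is the duality used in \cite{HPW22,HPW26}.

\begin{lemma}\label{lem:dual}
The function $h_a(\cdot,\theta)$ is concave and at most $t\theta$. It is $H$-Lipschitz if $\theta\in[0,H]$. The function $I_a$ is convex, $I_a(0)=0$, and $I_a(\theta)=\sup_{t\ge0}h_a(t,\theta)$. Finally, $F(v)_s\ge\theta$ if and only if $\sum_aI_a(\theta)\le\alpha$.
\end{lemma}

\begin{proof}
The function $h_a(\cdot,\theta)$ is a minimum of affine functions, whose slopes lie in $[-H,H]$ when $\theta\in[0,H]$. Taking $y=p$ gives $h_a(t,\theta)\le t\theta$ and $I_a(0)=0$. The function $D(\cdot,p)$ is convex and continuous on its domain in $\Delta(S)$, which is compact and convex. Sion's minimax theorem therefore gives $I_a=\sup_th_a(t,\cdot)$, which is convex. The last claim restates the max-min formula in \eqref{eq:F}.
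\end{proof}

\begin{lemma}\label{lem:ternary}
Let $f$ be concave and $C$-Lipschitz on a closed interval of length $l$. Run $K\ge1$ rounds of ternary search with evaluation errors at most $\xi$, where $(2/3)^KlC\le\xi$. Then the largest observed value lies in $[\max f-3\xi,\max f+\xi]$. All evaluation points belong to a set of size less than $2^{K+1}$ that depends only on the interval and on $K$.
\end{lemma}

\begin{proof}
The upper bound is clear. Fix a maximizer $z$. If $z$ is never discarded, then some endpoint of the final interval is an evaluation point within $(2/3)^Kl$ of $z$. Its observed value is at least $f(z)-2\xi$.

Otherwise, consider the round that discards $z$, with evaluation points $z_1<z_2$. By symmetry assume $z\le z_1$. The comparison gives $f(z_1)-f(z_2)\le2\xi$. Since $z_1-z\le z_2-z_1$, concavity gives
\[
f(z)\le f(z_1)+\frac{z_1-z}{z_2-z_1}\,(f(z_1)-f(z_2))\le f(z_1)+2\xi .
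\]
So the value observed at $z_1$ is at least $f(z)-3\xi$. For the last claim, round $i$ has $2^{i-1}$ possible intervals, with two evaluation points each.
\end{proof}

Let $y_a(t)$ be the maximizer in \eqref{eq:q}, with $y_a(0)=p$, and let $\mu_a(t)=c_a+y_a(t)^\top w$.

\begin{lemma}\label{lem:direct}
The function $\mu_a$ is $SH^2$-Lipschitz. After $\Ot(S)$ operations that depend only on $v$, one can compute $q_a(t)$, $\mu_a(t)$ and a description of $y_a(t)$ in $\Ot(N_{sa})$ operations.
\end{lemma}

\begin{proof}
For KL sets, $y_a(t)_j$ is proportional to $p_je^{tw_j}$, and
\begin{equation}\label{eq:qkl}
q_a(t)=c_a+\frac1t\log\sum_{j\in U}p_je^{tw_j}.
\end{equation}
The derivative of $\mu_a$ is the variance of $w$ under $y_a(t)$, which is at most $H^2$.

For ellipsoidal sets, $y_a(t)$ is the Euclidean projection of $p+tw$ on $\Delta(S)$. Projections are nonexpansive, so $\mu_a$ has Lipschitz constant at most $\|w\|_2^2\le SH^2$. We have $y_a(t)_j=(p_j+t(w_j-\nu))_+$, where $\nu$ makes the entries sum to one.

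Sort $w$ and store the prefix sums of $1$, $w_j$ and $w_j^2$. The sum of any quadratic in $w_j$ over $\{j:w_j>\nu\}$ then costs $\Ot(1)$. For a given $\nu$, we obtain $\sum_jy_j$, $y^\top w$ and $\|y-p\|_2^2$ by first treating $p$ as zero and then correcting the terms in $U$. This costs $\Ot(N_{sa})$. The sum $\sum_jy_j$ is nonincreasing and piecewise linear in $\nu$. Its breakpoints are among the numbers $w_j$ and the numbers $w_j+p_j/t$ with $j\in U$. Binary search in these two sorted lists, followed by one linear equation, gives $\nu$.
\end{proof}

\subsection{Correctness of the test}

\emph{Part 1.} Let $t_a$ be the point at which the final $J_a$ was observed, with $t_a=0$ if $J_a=0$. The searches use the level $\theta-\zeta$, so accuracy gives $J_a\le h_a(t_a,\theta)$. For every $y_s\in\PP_s$,
\[
\alpha<\sum_ah_a(t_a,\theta)\le\alpha+\sum_at_a(\theta-c_a-y_a^\top w).
\]
Hence $\sum_at_a>0$, and $x_a=t_a/\sum_{a'}t_{a'}$ satisfies $F^{x,y}(v)_s<\theta$ for all $y_s$ in the compact set $\PP_s$.

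\emph{Part 2.} Let $\vartheta=\theta-8\zeta$. Since $F(v)_s\ge0$, we may assume $\vartheta>0$. Fix $a$, let $\kappa$ be the limit used in its last search, and put $t_0=2^{-R}\kappa\le\alpha\zeta/(AH^2)$. The final value satisfies $J_a\le\kappa\zeta$. This holds by definition if $a$ is not heavy, and because $J_a\le\alpha$ if it is.

Apply Lemma~\ref{lem:ternary} to each search interval $[\beta,2\beta]$, with $C=H$ and $\xi=2\beta\zeta$. Since $3\xi\le6t\zeta$ on that interval, we obtain
\[
J_a\ge h_a(t,\theta-\zeta)-6t\zeta=h_a(t,\vartheta)+t\zeta\qquad\text{for all }t\in[t_0,\kappa].
\]
In particular $h_a(\kappa,\vartheta)\le0$. By concavity and $h_a(0,\vartheta)=0$, we have $h_a(t,\vartheta)\le0$ for all $t\ge\kappa$. For $t\le t_0$ we have $h_a(t,\vartheta)\le t_0H$. The three ranges together give $I_a(\vartheta)\le J_a+\alpha\zeta/(AH)$, and therefore
\[
\sum_aI_a(\vartheta)\le\alpha(1+\zeta/H).
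\]
Let $\vartheta'=\vartheta/(1+\zeta/H)$, which is at least $\vartheta-\zeta$. Convexity and $I_a(0)=0$ give $\sum_aI_a(\vartheta')\le\alpha$. Thus $F(v)_s\ge\vartheta'\ge\theta-9\zeta$.

\emph{Part 3.} Heavy actions are defined only when $\sum_aJ_a\le\alpha$. All $J_a$ are nonnegative, and $J_a>\kappa_{sa}\zeta$ for each heavy action. \qed

\section{Proof of Theorem~\ref{thm:descent}}\label{app:descent}

There are $O(\log(2H/\epsilon))$ calls to \textsc{Descent}. Each has $O(\log(2H/\epsilon))$ phases of at most $3H$ iterations. This gives the iteration count. Now assume that the sketches are accurate, and put $\epsilon_0=\epsilon/10$ and $M^*=\max_sv^*_s$.

\paragraph{Lower bound on the iterates.}
Let $g=(M^*-M)_+$. We claim that $v\ge v^*-g\one$ throughout \textsc{Descent}$(M)$. This holds for $v=M\one$. If $v_s$ is lowered, then by Proposition~\ref{prop:test} its new value exceeds
\[
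F(v)_s\ge F(v^*-g\one)_s=v^*_s-\lambda g\ge v^*_s-g .
\]
The claim follows. If $M\le M^*$, it gives $\max_sv_s\ge M$ at all times. So the answer \textsc{too high} implies $M>M^*$.

\paragraph{Upper bound on the iterates.}
We claim that $v\le v^*+E\one$ before iteration $\ell$ of phase $k$, where $E=2^{-k}H-\ell\eta$. This holds initially. Since $2^{-k}H=6H\eta$ and $\ell<3H$, we have $E\ge3H\eta$. Hence
\[
F(v)\le v^*+\lambda E\one\le v^*+(E-3\eta)\one .
\]
If the test at $s$ returns \textsc{no}, then $v_s\le F(v)_s+\eta+9\zeta\le v_s^*+E-\eta$. If it returns \textsc{yes}, the new entry $v_s-\eta$ satisfies the same bound. After $3H$ iterations, $E$ has been halved, which completes the induction. A returned vector therefore satisfies $v\le v^*+\epsilon_0\one$.

\paragraph{Bisection.}
By the two bounds, the main loop maintains $M^*\le M^+$ and
\[
v^*-(M^*-M^-)_+\one\le\bar v\le v^*+\epsilon_0\one .
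\]
At termination, $\|\bar v-v^*\|_\infty\le\epsilon_0$. From now on let $v=\bar v$, so that $\|F(v)-v\|_\infty\le2\epsilon_0$.

\paragraph{Recovering the policy.}
For each $s$ we find $x_s$ with $\max_{y_s}F^{x,y}(v)_s\le v_s+3\epsilon_0$. If $v_s+3\epsilon_0>H$, any $x_s$ will do. Otherwise run $\textsc{Test}(s,v_s+3\epsilon_0)$ with $\zeta=\epsilon_0/10$, limits $\alpha/\zeta$, and direct evaluations in place of sketches. The answer \textsc{no} would give $F(v)_s>v_s+2\epsilon_0$, which is false. So the test returns \textsc{yes} and yields $x_s$.

\paragraph{Recovering the kernel.}
Let $\theta=v_s-2\epsilon_0$. Then $\theta\le F(v)_s$, so $\sum_aI_a(\theta)\le\alpha$. For every $t\ge0$,
\begin{equation}\label{eq:recover}
D(y_a(t),p)+t(\theta-\mu_a(t))=h_a(t,\theta)\le I_a(\theta).
\end{equation}
If $\mu_a(0)\ge\theta-2\epsilon_0$, take $t_a=0$. Otherwise, \eqref{eq:recover} and $I_a(\theta)\le\alpha$ give $\mu_a(\alpha/\epsilon_0)\ge\theta-\epsilon_0$. As $\mu_a$ is $SH^2$-Lipschitz, $\Ot(1)$ bisection steps on $[0,\alpha/\epsilon_0]$ find $t_a$ with $\mu_a(t_a)\in[\theta-2\epsilon_0,\theta]$.

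In both cases, \eqref{eq:recover} gives $D(y_a(t_a),p)\le I_a(\theta)$. So $y_s=(y_a(t_a))_a$ lies in $\PP_s$, and $\min_{x'_s}F^{x',y}(v)_s\ge v_s-4\epsilon_0$.

The gap of $(x,y)$ at $v$ is at most $7\epsilon_0$. Replacing $v$ by $v^*$ adds at most $2\epsilon_0$, which proves \eqref{eq:gap}. The recovery uses $\Ot(1)$ direct evaluations per row, and hence $\Ot(N)$ operations. \qed

\section{Proof of Proposition~\ref{prop:ell}}\label{app:ell}

\subsection{Tracking a family of sums}

Both sketches use the following estimator. Fix a row. Let $w^0$ be the vector $\lambda v$ at its last reset, and let $w^r$ be this vector $r<\tau$ iterations later. Let $\mathcal Z$ be a finite set of parameters that depends only on the row and the phase, with $\log|\mathcal Z|=\Ot(1)$.

At the reset we fix a positive distribution $\pi$ on $U$, functions $f_j(z;\cdot)$ and numbers $B(z)>0$. We require that, until the next reset,
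\begin{equation}\label{eq:incr}
0\le f_j(z;w_j^{r-1})-f_j(z;w^r_j)\le B(z)\pi_j\qquad\text{for all }j\in U,\ z\in\mathcal Z.
\end{equation}
At the $i$th update we draw a list $\mathcal J_i$ of $m$ independent samples from $\pi$. We estimate $\Psi^r(z)=\sum_{j\in U}f_j(z;w^r_j)$ by
\begin{equation}\label{eq:est}
\hat\Psi^r(z)=\Psi^0(z)+\sum_{i=1}^r\ \sum_{j\in\mathcal J_i}\frac{f_j(z;w_j^i)-f_j(z;w_j^{i-1})}{m\pi_j}.
\end{equation}
Each sample costs $\Ot(1)$ once the cumulative sums of $\pi$ are stored.

\begin{lemma}\label{lem:track}
Let $\gamma\in(0,1)$. For a suitable $m=\Ot(\tau/\gamma^2)$, with probability at least $1-\delta$, we have $|\hat\Psi^r(z)-\Psi^r(z)|\le\gamma B(z)$ for all rows, all iterations of SK-VI and all $z\in\mathcal Z$. The reset times may depend on earlier samples.
\end{lemma}

\begin{proof}
Number the iterations of the whole algorithm consecutively. Fix a row and an iteration. Condition on the history up to the end of that iteration, and suppose that the row was reset during it. This determines $\mathcal Z$, $\pi$, $f_j$ and $B$. Fix $z$ and $r<\tau$.

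The vector $w^i$ is determined before $\mathcal J_i$ is drawn. Given the past, each sampled term at update $i$ therefore has mean $(\Psi^i(z)-\Psi^{i-1}(z))/m$, and it lies in $[-B(z)/m,0]$. Center each term at this mean, and set all terms after the next reset or after termination to zero. We obtain a martingale with at most $m\tau$ differences. Its sum equals $\hat\Psi^r(z)-\Psi^r(z)$ whenever that estimate is used.

By the Azuma--Hoeffding inequality, the sum exceeds $\gamma B(z)$ in absolute value with probability at most $2\exp(-2\gamma^2m/\tau)$. Take a union bound over $z$, $r$, rows and iterations. The number of these events has logarithm $\Ot(1)$.
\end{proof}

\subsection{The ellipsoidal sketch}

\paragraph{Dual formula.}
Dualizing the constraint $\sum_jy_j=1$ in \eqref{eq:q} gives $q_a(t)=c_a+\min_\nu\Phi(t,\nu)$, where
\[
\Phi(t,\nu)=\nu+\frac1{2t}\sum_{j=1}^S\big[(p_j+t(w_j-\nu))_+^2-p_j^2\big].
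\]
This function is convex in $\nu$, with derivative $1-\sum_j(p_j+t(w_j-\nu))_+$. The derivative is nonpositive at $0$, is nonnegative at $H$, and lies in $[-tSH,1]$ in between. So we may minimize over $[0,H]$, where $\Phi(t,\cdot)$ has Lipschitz constant at most $1+\alpha SH/\zeta$.

A query runs ternary search on $-\Phi(t,\cdot)$. By Lemma~\ref{lem:ternary}, a fixed number $\Ot(1)$ of rounds with evaluation errors at most $\zeta/3$ gives $q_a(t)$ within $\zeta$. By the same lemma, all pairs $(t,\nu)$ that can be evaluated in a phase lie in a fixed set $\mathcal Z$ with $\log|\mathcal Z|=\Ot(1)$.

\paragraph{Accuracy.}
Write
\[
\Phi(t,\nu)=\nu+\frac t2\sum_{j=1}^S(w_j-\nu)_+^2+\sum_{j\in U}f_j(t,\nu;w_j),
\]
where
\[
f_j(t,\nu;u)=\frac1{2t}\big[(p_j+t(u-\nu))_+^2-(t(u-\nu))_+^2-p_j^2\big].
\]
The first sum is computed exactly from the prefix sums of Lemma~\ref{lem:direct}. The derivative of $f_j$ in $u$ is $(p_j+t(u-\nu))_+-(t(u-\nu))_+$, which lies in $[0,p_j]$. By \eqref{eq:path}, condition \eqref{eq:incr} holds with $\pi=p$ and $B=\eta$. Lemma~\ref{lem:track} with $\gamma=1/30$ gives errors at most $\eta/30=\zeta/3$, with $m=\Ot(\tau)$.

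\paragraph{Cost.}
Apart from the term $-\|p\|_2^2/(2t)$, the estimator \eqref{eq:est} has the form
\[
\frac1{2t}\sum_i\omega_i(X_i+tY_i-t\nu)_+^2,
\]
where $\omega_i$, $X_i$ and $Y_i$ do not depend on $(t,\nu)$. A reset creates $2N_{sa}$ terms and each update adds $4m$ terms. To evaluate the expression, it suffices to sum the vectors $\omega_i(1,X_i,Y_i,X_i^2,X_iY_i,Y_i^2)$ over the points $(X_i,Y_i)$ in the halfplane $X+tY\ge t\nu$.

Matou\v{s}ek \cite{Matousek} shows that $n$ points in the plane, with weights in a semigroup, can be preprocessed deterministically in $O(n\log n)$ time so that the total weight in any halfplane is found in $O(\sqrt n\log^{O(1)}n)$ time. We build one such structure at the reset. We keep the added points in structures whose sizes are distinct powers of two, and rebuild when two sizes coincide \cite{BS}. Coincident points within a structure are merged by adding their weights. Each point takes part in $\Ot(1)$ rebuilds, so an update has amortized cost $\Ot(\tau)$. There are $\Ot(N_{sa}+\tau^2)$ points in all, so a query costs $\Ot(\sqrt{N_{sa}}+\tau)$. \qed

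\section{Proof of Proposition~\ref{prop:kl}}\label{app:kl}

Fix a row and a phase. All queries lie in $[t_0,\kappa_{sa}]$, where $t_0=2^{-R}\kappa_{sa}$. We assume $|\log\kappa_{sa}|=\Ot(1)$, as holds for all the limits that we use. By Lemma~\ref{lem:ternary}, the queries belong to a fixed set $\mathcal Z$ of size less than $R2^{K+1}$.

At a reset, let $b=\max_{j\in U}w^0_j$. For $j\in U$ put $u^r_j=b-w^r_j$, which is nonnegative and nondecreasing in $r$. Define
\[
Z^r(t)=\sum_{j\in U}p_je^{-tu^r_j},\qquad\psi^r(t)=-\log Z^r(t).
\]
By \eqref{eq:qkl}, $q_a(t)=c_a+b-\psi^r(t)/t$. The function $\psi^r$ is concave and nondecreasing, and $\psi^r(0)=0$. If $\min_{j\in U}u^r_j=0$, then $\psi^r\le L$, and concavity gives
\begin{equation}\label{eq:psi}
0\le\psi^r(t)-\psi^r(t')\le(t/t'-1)\psi^r(t')\le(t/t'-1)L\qquad(0<t'\le t).
\end{equation}
This always applies when $r=0$. For a full row it applies for every $r$, because \eqref{eq:path} gives $\max_jw_j^r=\lambda M=b$.

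\paragraph{Sampling distribution.}
Let the grid $\mathcal G$ consist of $0$ and of the numbers $t_0(1+1/(10L))^i$, $i\ge0$, that are at most $\kappa_{sa}$. Its size is $G=O(LR)$. For a query $t$, let $t'$ be the largest grid point not exceeding $t$, so that $(t/t'-1)L\le1/10$. At a reset we compute $Z^0(g)$ for every $g\in\mathcal G$, and set
\[
\pi_j=\frac1G\sum_{g\in\mathcal G}\frac{p_je^{-gu^0_j}}{Z^0(g)}.
\]
Take $f_j(t;u)=p_je^{t(u-b)}$, so that $\Psi^r=Z^r$. With $\rho=\min\{1,t\eta\}$, property \eqref{eq:path} gives
\[
0\le p_j\big(e^{-tu_j^{r-1}}-e^{-tu_j^r}\big)\le\rho\,p_je^{-t'u^0_j}\le\rho\,G\,Z^0(t')\,\pi_j .
\]
This is \eqref{eq:incr} with $B(t)=\rho GZ^0(t')$. Apply Lemma~\ref{lem:track} with $\gamma=1/(200G)$ and $m=\Ot(\tau)$. With probability at least $1-\delta$, every estimate has error at most $\rho Z^0(t')/200$. We work on this event.

\paragraph{Evaluating the estimator.}
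The estimator has the form $\sum_i\omega_ie^{-tX_i}$ with $X_i\ge0$. The grid point $0$ ensures $\pi_j\ge p_j/G$, so $\sum_i|\omega_i|\le1+2G\tau$. On each of the $R$ search intervals $[\beta,2\beta]$, we use the identity
\[
e^{-tX}=\sum_{n\ge0}e^{-2\beta X}\frac{(2\beta X)^n}{n!}\Big(1-\frac t{2\beta}\Big)^n .
\]
The coefficients are Poisson probabilities, and $0\le1-t/(2\beta)\le1/2$. So the terms with $n\ge n_0$ sum to at most $2^{-n_0}$, for every $X\ge0$. Choose $n_0=\Ot(1)$ such that
\[
2^{-n_0}(1+2G\tau)\le e^{-L}\min\{1,t_0\eta\}/200 .
\]
For each interval we store the first $n_0$ coefficients of the whole sum. Adding a term or evaluating the truncated sum $\hat Z(t)$ costs $\Ot(1)$. This gives the stated costs. Since $Z^0(t')\ge e^{-L}$,
\begin{equation}\label{eq:zerr}
|\hat Z(t)-Z^r(t)|\le\rho Z^0(t')/100 .
\end{equation}

\paragraph{Answering a query.}
If $\hat Z(t)<Z^0(t')/2$, the query forces a reset and is answered by a direct evaluation. Otherwise the answer is $c_a+b+t^{-1}\log\hat Z(t)$. In the second case, both $\hat Z(t)$ and $Z^r(t)$ are at least $0.49Z^0(t')$. By \eqref{eq:zerr}, their logarithms differ by at most $\rho/49\le t\zeta$. This proves part 1.

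\paragraph{Counting forced resets.}
If a query forces a reset, then $Z^r(t)\le0.51Z^0(t')$ by \eqref{eq:zerr}. Hence
\begin{equation}\label{eq:forced}
\psi^r(t)\ge\psi^0(t')+0.67 .
\end{equation}
If $t\le1/(2\tau\eta)$, then \eqref{eq:path} and \eqref{eq:psi} give $\psi^r(t)\le\psi^0(t)+t\tau\eta\le\psi^0(t')+0.6$. This excludes \eqref{eq:forced} and proves part 2.

For a full row, $b=\lambda M$ at every reset of the phase. The potential $\sum_{g\in\mathcal G}\psi^r(g)$ thus depends only on the current $v$, and a reset does not change it. It lies in $[0,GL]$, and each of its terms is nondecreasing over the phase. At a forced reset, \eqref{eq:psi} and \eqref{eq:forced} give
\[
\psi^r(t')\ge\psi^r(t)-0.1\ge\psi^0(t')+1/2 .
\]
So the potential has grown by at least $1/2$ since the previous reset. There are at most $2GL=\Ot(1)$ forced resets in the phase, which proves part 3. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

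Let $W=S(A+\alpha d)$ and $\tau=\lceil\sqrt{N/W}\,\rceil$. For KL rows that are not full, take
\[
\kappa_{sa}=\min\{\alpha/\zeta,\ 1/(2\tau\eta)\}.
\]
For all other rows take $\kappa_{sa}=\alpha/\zeta$. We work on the event of Proposition~\ref{prop:ell} or~\ref{prop:kl}. Theorem~\ref{thm:descent} shows that the output is an $\epsilon$-solution and that its recovery costs $\Ot(N)$. There are $\Ot(1)$ phases in all, so it remains to bound the cost of one phase.

\paragraph{Resets.} Scheduled resets cost $\Ot(N(1+H/\tau))$. Forced resets occur only on full KL rows, and cost $\Ot(N)$ in total.

\paragraph{Updates and queries.} An iteration makes at most one update and $\Ot(1)$ queries per row. By the Cauchy--Schwarz inequality, $\sum_{s,a}\sqrt{N_{sa}}\le\sqrt{NSA}$. So the amortized cost per iteration, including the sorting of $v$, is $\Ot(SA\tau+\sqrt{NSA})$.

\paragraph{Heavy actions.} By part 3 of Proposition~\ref{prop:test}, a row with limit $\alpha/\zeta$ is never heavy. A heavy row therefore has $N_{sa}\le d$ and $\kappa_{sa}\zeta=1/(20\tau)$. By the same statement, each state has fewer than $20\alpha\tau$ heavy actions. Their direct evaluations cost $\Ot(\min\{N,S\alpha\tau d\})$ per iteration.

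\medskip
A phase thus costs
\[
\Ot\Big(N+H\big[N/\tau+\sqrt{NSA}+SA\tau+\min\{N,S\alpha\tau d\}\big]\Big).
\]
If $W\le N$, then $\sqrt{N/W}\le\tau\le2\sqrt{N/W}$, and the bracket is $O(\sqrt{NW})$. If $W>N$, then $\tau=1$, and the bracket is $O(N)$, which is again $O(\sqrt{NW})$. \qed

\section{Proof of Theorem~\ref{thm:omv}}\label{app:omv}

\paragraph{Boolean products.}
We use \cite[Theorem 1.1]{LW}. For a Boolean $S\times S$ matrix and any sequence of $2^{\omega(\sqrt{\log S})}$ Boolean vectors, the products over the Boolean semiring can be computed online, with no preprocessing, in amortized time $S^2/2^{\Omega(\sqrt{\log S})}$. The algorithm is randomized and succeeds with probability $1-1/\mathrm{poly}(S)$.

We restart this algorithm after every $S$ products, and pad shorter sequences to length at least $2^{(\log_2S)^{2/3}}$. We run $\Ot(1)$ independent copies, stop any copy that exceeds its time bound, and take majority answers. Then $Q$ products with one matrix cost
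\begin{equation}\label{eq:lw}
\Ot\big(S^{2+o(1)}+QS^2/\Gamma\big),\qquad\text{where }\Gamma=2^{\Theta(\sqrt{\log S})}\le S,
\end{equation}
and all the products requested below are correct with probability at least $1-\delta/3$. Adaptivity causes no difficulty, because each product has a unique correct answer. Until the first wrong answer, the queries coincide with those of an execution that uses exact products, and those queries do not depend on the coins of the copies.

\paragraph{Reduction to approximate sums.}
Let $\tau=\lfloor\Gamma^{1/10}\rfloor$ and $\kappa_0=1/(2\tau\eta)$. Run SK-VI with all limits equal to $\alpha/\zeta$, so that no action is heavy. Queries with $t\le\kappa_0$ go to the sketches of Proposition~\ref{prop:kl}, run with failure probability $\delta/3$. These queries force no resets, so the sketches cost $\Ot(N+NH/\tau+HSA\tau)$ in total.

For $t>\kappa_0$, let $\gamma=1/(60\tau)$, so that $3\gamma=\kappa_0\zeta\le t\zeta$. By \eqref{eq:qkl}, it suffices to approximate $\Lambda(t)=\log\sum_jp_je^{tw_j}$ within $3\gamma$. We do this for all rows at the start of each iteration, in three steps that each contribute an error of at most $\gamma$.

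First, cover $[\kappa_0,\alpha/\zeta]$, if it is nonempty, by a geometric grid of ratio $1+\gamma/L$. The grid has $\Ot(\tau)$ points, and we interpolate linearly between them. With $b=\max_{j\in U}w_j$, inequality \eqref{eq:psi} shows that $\Lambda(t)-tb$ is monotone and varies by at most $\gamma$ between consecutive grid points. So the interpolation error is at most $\gamma$.

Second, round every nonzero entry of $y^0$ down to a power of $e^{-\gamma}$. This changes $\Lambda$ by at most $\gamma$. For each action, the rounded $S\times S$ transition matrix is a positive combination of $O(L/\gamma)=\Ot(\tau)$ fixed Boolean matrices.

Third, fix one such matrix and one grid point $t$. For each of its rows, with support $V\ne\emptyset$, we estimate $\sigma=\sum_{j\in V}e^{tw_j}$ as in \cite{Cohen}. Draw independent standard exponential variables $E_j$, and give column $j$ the key $E_je^{-tw_j}$. The smallest key in $V$ is exponential with rate $\sigma$. By Chernoff's bound, the reciprocal of the mean of $n$ independent copies lies in $[e^{-\gamma}\sigma,e^\gamma\sigma]$, except with probability $2e^{-\Omega(n\gamma^2)}$. We use fresh variables at each iteration. With $n=\Ot(\tau^2)$, all estimates are then within this range with probability at least $1-\delta/3$.

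\paragraph{Finding the smallest keys.}
Sort the columns by key and cut them into $\tau^5$ consecutive blocks of size $O(S/\tau^5)$. Multiply the Boolean matrix by the indicator vector of each block. This shows, for every row, the first block that meets its support, and we scan that block. The cost is $\tau^5$ Boolean products and $\Ot(S\tau^5+S^2/\tau^5)$ other operations. Since $\tau^{10}\le S$, the latter is $\Ot(S^2/\tau^5)$.

\paragraph{Total cost.}
There are $\Ot(A\tau)$ Boolean matrices. For each, the smallest keys are computed $\Ot(H\tau^3)$ times, once per iteration, grid point and independent copy. By \eqref{eq:lw}, the cost is
\[
\Ot\Big(A\tau\Big[S^{2+o(1)}+H\tau^3\Big(\frac{\tau^5S^2}{\Gamma}+\frac{S^2}{\tau^5}\Big)\Big]\Big)=\Ot\big(AS^{2+o(1)}+AS^2H/\tau\big).
\]
This also bounds the cost of the sketches. With probability at least $1-\delta$ every query is answered within $\zeta$, and Theorem~\ref{thm:descent} gives an $\epsilon$-solution. Since $\tau=2^{\Omega(\sqrt{\log S})}$, the theorem follows. \qed

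\end{document}
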